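# Local Agents Cost One Extra Factor of the Horizon: The Sample Complexity of Global Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anand and Qu (2024) study a global agent whose state drives $n$ otherwise independent local agents. They learn a policy from a generative model, using a number of samples that is independent of $n$ but exponential in the size of the local state space. We determine how far this number can be lowered. Let $H=1/(1-\gamma)$. When the state spaces have at least $\min\{n,H\}$ elements and this minimum is at least logarithmic in the model size,
$$\tilde\Theta\big(\min\{n,H\}\,H^3/\epsilon^2\big)$$
samples per row of the transition kernels are necessary and sufficient for optimality gap $\epsilon$. Thus the single-agent rate $H^3/\epsilon^2$ is unattainable, even if the local agents are deterministic and their dynamics are known. The cost grows linearly in $n$ and then stops at $H^4/\epsilon^2$. The lower bound uses the population to store a commitment in an error-correcting code. The upper bounds rest on a variance inequality for the marginal contribution of each local agent.

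## 1 Introduction

In demand response and related control problems, one decision-maker sends a common signal to a large population and is judged by the population's average reward. Anand and Qu (2024) model this with a global agent and $n$ homogeneous local agents. Their algorithm, SUBSAMPLE-Q, runs empirical value iteration on a surrogate system with $k\le n$ local agents. They state an optimality gap of $\tilde O(1/\sqrt k+\epsilon_{k,m})$, where the Bellman noise $\epsilon_{k,m}$ comes from estimating each backup with $m$ samples.

Controlling that noise is expensive, because the surrogate table has up to $|\mathcal S_g||\mathcal A_g|(k+1)^{|\mathcal S_l|}$ entries and each is sampled. Yet the unknown model is small. It consists of two kernels with $|\mathcal S_g|(|\mathcal A_g|+|\mathcal S_l|)$ rows in total, whatever the value of $n$. For an ordinary Markov decision process (MDP), $\tilde\Theta(H^3/\epsilon^2)$ samples per row are necessary and sufficient (Azar et al., 2013; Sidford et al., 2018; Li et al., 2020).

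One might expect the same rate here, since the local agents take no actions, share one kernel, and affect no transitions but their own. This raises the question: *does a population of passive agents make learning harder, and if so, by how much?*

**Contributions.** We show that it does, by a factor of $\min\{n,H\}$.

- **Lower bound.** Every learner needs $\Omega(\min\{n,H\}H^3/\epsilon^2)$ samples per row on average (Theorem 3.1). The learner may sample adaptively, and its policy may observe all agents and remember the whole history.
- **Upper bound for any population.** A risk-averse value iteration needs $\tilde O(H^4/\epsilon^2)$ samples per row (Theorem 3.2). This count does not depend on $n$ or on either state space, even logarithmically.
- **Upper bound for small populations.** For $n\le H$, $\tilde O(nH^3/\epsilon^2)$ samples per row suffice (Theorem 3.3).

## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$, $S_g=|\mathcal S_g|$, $S_l=|\mathcal S_l|$ and $A=|\mathcal A_g|$. We write $\mu f$ for the mean of $f$ under $\mu$, $\operatorname{osc}f=\max f-\min f$, and $\operatorname{Ham}$ for Hamming distance. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors in $S_g,S_l,A,H,1/\epsilon,1/\delta$, but not in $n$.

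### 2.1 Problem Formulation

**Problem Statement.** The model is that of Anand and Qu (2024). A state is $s=(g,x_1,\dots,x_n)\in\mathcal S_g\times\mathcal S_l^n$. After action $a\in\mathcal A_g$, the coordinates move independently:
$$g'\sim P_g(\cdot\mid g,a),\qquad x_i'\sim P_l(\cdot\mid x_i,g).$$
We write $P$ for the joint kernel. The reward is
$$r(s,a)=r_g(g,a)+\frac1n\sum_{i=1}^n r_l(x_i,g).$$
Policies may be randomized and history-dependent. The $\gamma$-discounted value of $\pi$ is $V^\pi$, and the optimal value is $V^*$.

**Assumption 2.1.** The spaces are finite, $A\ge2$, and $r_g,r_l$ are known and take values in $[0,1]$.

A *row* is one of the $R=S_g(A+S_l)$ distributions $P_g(\cdot\mid g,a)$ and $P_l(\cdot\mid x,g)$. A *query* returns one independent sample of a chosen row. A learner with budget $N$ makes at most $N$ adaptive queries and outputs a policy $\hat\pi$.

**Definition 2.2.** A learner is *$(\epsilon,\delta)$-correct* if, for all kernels and every state $s$,
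$$\Pr\big[V^*(s)-V^{\hat\pi}(s)\le\epsilon\big]\ge1-\delta.$$
It is *uniformly $(\epsilon,\delta)$-correct* if, with probability at least $1-\delta$, the gap is at most $\epsilon$ at all states simultaneously.

### 2.2 Related Work

*Subsampled mean-field RL.* Subsampling has been extended to local actions (Anand, Karmarkar and Qu, 2025), graphon interactions (Anand, Hoffmann, Liaw and Wierman, 2026), and equilibrium learning (Anand and Karmarkar, 2026). Theorem 4.4 of the last paper gives sample bounds for the global agent's problem that contain a factor $S_l^k$ or $k^{S_l}$. We know of no earlier sample lower bound for this model beyond the single-agent one.

*Factored and weakly coupled MDPs.* The model is a factored MDP, so sample bounds polynomial in $n$ are available (Kearns and Koller, 1999). Lu et al. (2024) obtain rates of the single-agent form for factored MDPs, up to suppressed logarithms; see Discussion 3.5. Wu et al. (2026) give bounds polynomial in the number of arms for average-reward weakly coupled MDPs.

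*Learning for many rewards.* An extra factor also appears when one data set must serve many reward functions, as in reward-free RL (C. Jin et al., 2020) and multi-objective RL (Wang, 2026). Our lower bound similarly forces the learner to estimate each row in many directions, but it uses a single known reward.

*Techniques.* Checking a streamed message against a linear fingerprint is standard in annotated data streams (Chakrabarti et al., 2009). Marginal contributions are the central object of the dynamic pivot mechanism (Bergemann and Välimäki, 2010). We combine them with the total-variance argument of Azar et al. (2013) and the entropy method (Boucheron et al., 2013). We also use fresh samples at each stage (Kearns and Singh, 1998) and pre-drawn transition noise (Ng and Jordan, 2000). The iteration behind Theorem 3.3 is due to Y. Jin et al. (2024).

### 2.3 Technical Background

For $\theta\ne0$, the *entropic mean* of $f$ is
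$$\mathsf M^\mu_\theta f=\theta^{-1}\ln\mu e^{\theta f}.$$
It is nondecreasing in $f$ and in $\theta$, commutes with adding constants, and tends to $\mu f$ as $\theta\to0$. A negative $\theta$ gives a risk-averse evaluation (Howard and Matheson, 1972). We write $\mathsf M^Z_\theta$ when the average is over a random variable $Z$.

Consider the system with $k$ local agents. Given $(s,a)$, put $\mu_0=P_g(\cdot\mid g,a)$ and $\mu_i=P_l(\cdot\mid x_i,g)$. For $\beta>0$, define the *cautious backup*
$$\mathcal B_\beta f(s,a)=\mathsf M^{\mu_0}_{-\beta}\,\mathsf M^{\mu_1\otimes\cdots\otimes\mu_k}_{-k\beta}f. \tag{1}$$
The inner mean is over $(x_1',\dots,x_k')$ and the outer mean is over $g'$. The aversion to local noise is $k$ times the aversion to global noise.

## 3 Method and Theoretical Results

### 3.1 Proposed Method

The method is value iteration with an empirical version of (1). Given $\epsilon\in(0,H]$ and $\delta\in(0,1)$, set
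$$T=\Big\lceil H\ln\frac{8H}{\epsilon}\Big\rceil,\qquad \Lambda=T\ln A+2\ln\frac1\delta,\qquad K=\Big\lceil\frac{768H^2\Lambda}{\epsilon^2}\Big\rceil,$$
$$k=\min\{n,K\},\qquad p=\lceil K/k\rceil+1,\qquad \beta=\frac{\epsilon}{192H^2}.$$

**Algorithm 1 (Learning).** Work in the $k$-agent system, whose reward averages over its $k$ local agents. Set $\hat U_T=0$. For $t=T-1,\dots,0$:

1. Draw a fresh batch $Z_t$ of $8kp$ samples of every row. Split the samples of each local row into $k$ groups of size $8p$.
2. Define $\hat{\mathcal B}_t$ by (1) with empirical distributions. The estimate $\hat\mu_0$ uses all samples of row $(g,a)$, and $\hat\mu_i$ uses group $i$ of row $(x_i,g)$.
3. Set $\hat U_t(s)=\max_a\{\gamma^tr(s,a)+\hat{\mathcal B}_t\hat U_{t+1}(s,a)\}$, and let $\hat\pi_t(s)$ be a maximizer.

**Algorithm 2 (Execution).** Draw once a uniformly random ordered tuple $\Delta$ of $k$ distinct agents. At time $t<T$, play $\hat\pi_t(s_\Delta)$, where $s_\Delta=(g,(x_i)_{i\in\Delta})$ is read from the current state. Afterwards, play a fixed action.

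### 3.2 Theoretical Guarantee

**Theorem 3.1 (Lower bound).** There is an absolute constant $c\in(0,1)$ with the following property. Let $D=\min\{n,H,S_g,S_l\}$, and suppose that $D\ge1000\ln(S_gA)$ and $0<\epsilon\le cH$. There are rewards for which every $(\epsilon,1/8)$-correct learner has budget
$$N\ge c\,S_g(A+S_l)\,\frac{DH^3}{\epsilon^2}.$$
The term with $S_gA$ is necessary even if $P_l$ is known and deterministic. The term with $S_gS_l$ is necessary even if $P_g$ is known.

**Theorem 3.2 (Any population).** For every $n$, Algorithms 1 and 2 are $(\epsilon,\delta)$-correct. The number of queries per row is at most
$$24KT=O\left(\frac{H^3\ln(8H/\epsilon)}{\epsilon^2}\Big(H\ln\frac{8H}{\epsilon}\ln A+\ln\frac1\delta\Big)\right).$$

**Theorem 3.3 (Small populations).** If $0<\epsilon\le\min\{1,H/n\}$, there is a uniformly $(\epsilon,\delta)$-correct learner that makes $\tilde O(\min\{n,S_l\}H^3/\epsilon^2)$ queries per row.

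Using Theorem 3.3 for $n\le H$ and Theorem 3.2 for $n\ge H$ gives the main result.

**Corollary 3.4.** Suppose that $1000\ln(S_gA)\le\min\{n,H\}\le\min\{S_g,S_l\}$ and $\epsilon\le c$. In the worst case over rewards, the least budget of an $(\epsilon,1/8)$-correct learner is
$$\tilde\Theta\left(S_g(A+S_l)\,\frac{\min\{n,H\}\,H^3}{\epsilon^2}\right).$$
For $n\ge H$, this holds for all $\epsilon\le cH$.

If $\min\{n,H\}<1000\ln(S_gA)$, the upper bounds already give the single-agent rate $\tilde O(RH^3/\epsilon^2)$.

**Discussion 3.5.** The factor $k^{S_l}$ in the sample cost of SUBSAMPLE-Q can be removed, but no method removes the factor $\min\{n,H\}$. The $S_gA$ term of the lower bound also holds if a transition of the entire system counts as one query, since the local transitions in that family are known. Taking $A\ge nS_l$ makes $S_gA$ comparable to the total number of rows of all $n+1$ factors. Hence a bound of the single-agent form for general factored MDPs must hide a factor $\min\{n,H\}$, for example inside the logarithm of the number of joint states.

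**Discussion 3.6.** Theorem 3.1 also applies to uniformly correct learners. The value of Algorithm 2 depends only on $g$ and the histogram of the local states. A union bound therefore makes it uniformly correct with $\tilde O(H^3(H+S_l\ln(n+1))/\epsilon^2)$ queries per row. So Corollary 3.4 holds for uniform correctness when $n\le H$, and up to a factor $\ln n$ when $S_l=O(H)$.

## 4 Proof Outline

**Step 1: The population stores a commitment.** In $d=\Theta(D)$ steps, the global agent writes a $d$-bit string into the population, in encoded form. An unknown row then produces a random challenge that tests one bit. To collect its reward, the global agent must repeat the string, and any change forfeits a constant fraction of the population's reward. It must therefore guess $d$ weak biases before seeing the challenge. Each bias has size about $\epsilon/H$ and is observed in one query out of $2dH$. This costs $\Omega(dH^3/\epsilon^2)$ queries per row.

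**Step 2: Caution is cheap.** Let $U^\beta_t$ solve the recursion of Algorithm 1 with the exact backup $\mathcal B_\beta$. Let $J_k^*$ be the optimal $T$-step discounted value of the $k$-agent system.

**Theorem 4.1.** For all $k$ and $T$, and all $0<\beta\le1/(8H)$,
$$U_0^\beta\ge J_k^*-24\beta H^2.$$

Bounded differences at each step would lose $\beta H^2$ per step. To lose this only once, we consider agent $i$'s marginal contribution: the optimal value minus the optimal value when $i$'s reward is deleted. It captures all dependence of the value on $x_i$. An action that is optimal for the full system is also available in the reduced one. So the marginal contribution has little downward drift, and its total variance is small.

**Step 3: Only the actions reveal the data.** For a fixed action sequence, the empirical cautious backups underestimate the true expectations, in the sense of an exponential moment. Once the real system's noise is fixed, its trajectory depends on the training data only through the action sequence. There are $A^T$ such sequences, so this dependence costs $T\ln A$ however large the population is. This is the extra factor of the horizon.

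## 5 Hard Instances

The two examples below share one mechanism. Let $d=\lfloor D/100\rfloor$, $L=\lceil S_l/2\rceil$ and $\eta\in(0,1/8]$. Let $G$ be the largest power of two with $G\le S_g/4$. Fix $\Gamma\in\mathbb F_2^{12d\times2d}$ such that $\Gamma z$ has at least $3d$ ones for every $z\ne0$. Lemma B.1 shows that the objects used here exist.

**The global agent.** Number the actions and read each as a bit through its parity. The global agent passes through five phases.

1. *Write.* From $\mathsf{start}$, it visits $\mathsf{write}(1,\sigma_1),\dots,\mathsf{write}(d,\sigma_d)$. Each bit $\sigma_i$ is set by the preceding action.
2. *Select.* It enters the root of a complete binary tree with leaves $[G]$ and descends according to its actions.
3. *Wait.* At each step it stays at its leaf with probability $\gamma$, whatever the action. Otherwise it moves for one step to $\mathsf{ask}(\perp)$ or to some $\mathsf{ask}(i,b)$, where $(i,b)\in[2d]\times\{0,1\}$.
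4. *Open.* It visits $\mathsf{open}(1,z_1'),\dots,\mathsf{open}(2d,z_{2d}')$, again setting the bits by its actions.
5. *End.* It enters the absorbing state $\mathsf{end}$.

**The local agents.** There are two kinds, distinguished by their states.

- A *ledger agent* has a state $(j,e)\in[12d]\times\mathbb F_2$. When the global state is $\mathsf{write}(i,b)$ or $\mathsf{open}(i,b)$, it moves to $(j,e+b\Gamma_{ji})$.
- A *probe* has a state $\mathsf{idle}(x)$ with $x\in[L]$, or $\mathsf{hold}(i,b)$, or $\mathsf{win}$. At $\mathsf{ask}(i,b)$, idle probes move to $\mathsf{hold}(i,b)$. At $\mathsf{open}(i,b)$, probes in $\mathsf{hold}(i,b)$ move to $\mathsf{win}$.

Local states otherwise stay fixed, except as stated in Example 5.2. Rewards are paid only at $\mathsf{end}$. There, a ledger agent with bit $0$ earns $1$ per step, and a probe in $\mathsf{win}$ earns $1/16$ per step. All other rewards are zero.

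**The unknown rows.** Each row $u$ in a set $\mathcal U$ has a known label $\tau_u\in\{0,1\}^d$ and an unknown string $\nu_u\in\{0,1\}^d$. Its *challenge distribution* $\rho_u$ draws $(i,b)$ with $i$ uniform in $[2d]$. If $i\le d$, then $b=\nu_{u,i}$ with probability $1/2+\eta$. If $i>d$, then $b=\tau_{u,i-d}$.

**Example 5.1 (Unknown global kernel).** Let $\mathcal U=[G]\times\mathcal A_g$, with labels at pairwise distance at least $d/4$. On leaving leaf $g$ under action $a$, the global agent moves to $\mathsf{ask}(i,b)$ with $(i,b)\sim\rho_{(g,a)}$. The local kernel is deterministic.

**Example 5.2 (Unknown local kernel).** Let $\mathcal U=[L]\times[G]$. The label of $(x,g)$ depends only on $g$, and different leaves have labels at distance at least $d/4$. On leaving a leaf, the global agent moves to $\mathsf{ask}(\perp)$. While it is at leaf $g$, a probe in $\mathsf{idle}(x)$ stays with probability $\gamma$. Otherwise the probe moves to $\mathsf{hold}(i,b)$ with $(i,b)\sim\rho_{(x,g)}$.

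**Initial states.** For $u\in\mathcal U$, the state $s_u$ has the global agent at $\mathsf{start}$. For each $j\in[12d]$, it has $\lfloor n/(24d)\rfloor$ ledger agents in state $(j,[\Gamma(0,\tau_u)]_j)$. All other agents are in $\mathsf{idle}(1)$ in Example 5.1, and in $\mathsf{idle}(x)$ in Example 5.2, where $u=(x,g)$. The ledger agents form a fraction $\phi\in[1/4,1/2]$ of the population.

## 6 Conclusion, Limitations, and Future Work

**Conclusion.** Passive local agents multiply the worst-case sample complexity by $\min\{n,H\}$, up to logarithms. They act as a memory for the global agent, and the horizon limits how much can be written into it.

**Limitations and Future Work.** The results concern samples, and Algorithm 1 still uses a table exponential in $k$. Its policy is time-dependent and remembers its subsample. The bounds need not match when a state space has fewer than $\min\{n,H\}$ elements, although Theorem 3.3 covers small $S_l$ when $\epsilon\le\min\{c,H/n\}$. We have not determined the rate for uniform correctness when both $n$ and $S_l$ greatly exceed $H$. Finally, the hard instances are artificial, and it would be useful to find conditions on $P_l$ that restore the rate $H^3/\epsilon^2$.

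---

**Outline of the Appendices.**

- Appendix A collects the probabilistic tools.
- Appendix B proves the lower bound, Theorem 3.1.
- Appendices C and D prove Theorems 4.1 and 3.2.
- Appendix E proves Theorem 3.3.

## A Mathematical Background

For a product measure $\mu=\bigotimes_i\mu_i$, we use the Efron–Stein inequality and Han's inequality for relative entropy (Boucheron et al., 2013, Chapters 3–4):
$$\operatorname{Var}_\mu f\le\sum_i\mathbb E_\mu\operatorname{Var}(f\mid x_{-i}),\qquad \mathrm{KL}(q\|\mu)\le\sum_i\mathbb E_q\,\mathrm{KL}\big(q(\cdot\mid x_{-i})\|\mu_i\big).$$
We also use that the mean $\bar Y$ of $k$ draws without replacement from a list in $[0,H]$ satisfies $\mathbb Ee^{\theta(\bar Y-\mathbb E\bar Y)}\le e^{\theta^2H^2/(8k)}$ (Hoeffding, 1963).

**Lemma A.1.** Let $\theta>0$, and let $q$ be the distribution proportional to $\mu e^{-\theta f}$.

(a) $\mathsf M^\mu_{-\theta}f=qf+\mathrm{KL}(q\|\mu)/\theta$. Its derivative in $\theta$ is $-\mathrm{KL}(q\|\mu)/\theta^2$, and its gradient in $f$ is $q$.

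(b) For every $h$, $\mathsf M^\mu_{-\theta}(f-h)=\mathsf M^\mu_{-\theta}f-\mathsf M^q_\theta h$.

(c) If $\theta\operatorname{osc}f\le1$, then $|\mathsf M^\mu_{\pm\theta}f-\mu f|\le\theta\operatorname{Var}_\mu f$ and $\mathrm{KL}(q\|\mu)\le\theta^2\operatorname{Var}_qf$.

(d) If $F$ is a function that also depends on a random variable $Z$, and $\lambda\ge\theta$, then
$$\mathsf M^Z_\lambda(\mu F)\le\mu(\mathsf M^Z_\lambda F),\qquad \mathsf M^Z_{-\lambda}\mathsf M^\mu_{-\theta}F\ge\mathsf M^\mu_{-\theta}\mathsf M^Z_{-\lambda}F.$$

*Proof.* Parts (a) and (b) follow by substitution and differentiation.

The first claim in (c) follows from $1+y\le e^y\le1+y+y^2$ for $|y|\le1$. Taking $h=f$ in (b) and using (a) gives $\mathrm{KL}(q\|\mu)=\theta(\mathsf M^q_\theta f-qf)$, which yields the second claim.

The first claim in (d) is Hölder's inequality. The second is Minkowski's inequality in $L^{\lambda/\theta}(Z)$, applied to $\mu e^{-\theta F}$. ∎

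**Lemma A.2 (Total variance).** Let $Y_t\in[0,B]$ and $c_t\ge0$ be adapted, with $Y_t\le c_t+\mathbb E_tY_{t+1}$. Then
$$\mathbb E\sum_{t<T}\operatorname{Var}_t(Y_{t+1})\le\mathbb EY_T^2+2B\,\mathbb E\sum_{t<T}c_t.$$

*Proof.* We have $Y_t^2-(\mathbb E_tY_{t+1})^2\le2Bc_t$. Hence $\operatorname{Var}_t(Y_{t+1})\le\mathbb E_tY_{t+1}^2-Y_t^2+2Bc_t$. Take expectations and sum. ∎

**Lemma A.3 (One empirical mean).** Let $\hat\mu$ be the empirical distribution of a sample $Z$ of $8p$ independent draws from $\mu$, where $p$ is a positive integer. If $\theta>0$, $\theta\operatorname{osc}f\le1/2$ and $\lambda=p\theta$, then
$$\mathsf M^Z_\lambda\mathsf M^{\hat\mu}_{-\theta}f\le\mu f,\qquad \mathsf M^Z_{-\lambda}\mathsf M^{\hat\mu}_{-\theta}f\ge\mathsf M^\mu_{-2\theta}f.$$

*Proof.* Shift $f$ so that $Y=e^{-\theta f}$ has mean $1$. Then $Y\in[1/2,2]$ and $v=\operatorname{Var}Y\le1$. With $\bar Y$ the sample mean, the claims become
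$$\mathbb E\bar Y^{-p}\le e^{-p\,\mathbb E\ln Y},\qquad \mathbb E\bar Y^p\le(1+v)^{p/2}.$$
On $[1/2,2]$ we have
$$1/y\le1-(y-1)+2(y-1)^2,\qquad -\ln y\ge-(y-1)+(y-1)^2/4.$$
Split the sample into $p$ blocks of size $8$, with means $\bar Y_1,\dots,\bar Y_p$. The AM–GM inequality and independence give
$$\mathbb E\bar Y^{-p}\le\prod_j\mathbb E\bar Y_j^{-1}\le(1+v/4)^p\le e^{-p\,\mathbb E\ln Y}.$$
For the second claim,
$$\mathbb E\bar Y^p\le\mathbb Ee^{p(\bar Y-1)}\le(1+v/64)^{8p}\le e^{pv/8}\le(1+v)^{p/2}.\qquad∎$$

## B Proof of the Lower Bound

**Lemma B.1.** Under the hypotheses of Theorem 3.1, both examples exist within the given state spaces. If the global agent spends $\ell$ steps at its leaf, it reaches $\mathsf{end}$ at time $t_0+\ell$, where $t_0$ is fixed and $\gamma^{t_0}\ge1/2$.

*Proof.* For a uniformly random $\Gamma$, Hoeffding's inequality and a union bound give failure probability at most $4^de^{-12d/8}<1$.

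A Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{0,1\}^d$. Since $d\ge8\ln(S_gA)$, greedy selection gives at least $S_gA$ labels.

The construction uses $10d+2G+2\le S_g$ global states and $28d+L+1\le S_l$ local states. Any remaining states are absorbing and unreachable.

Finally, $t_0=3d+2+\log_2G\le5d\le H/20$, so $\gamma^{t_0}\ge1-t_0/H\ge1/2$. ∎

**Lemma B.2.** In either example, let a policy $\pi$ start from $s_u$ and write the possibly random string $\sigma$. Then
$$V^*(s_u)-V^\pi(s_u)\ge\frac{H\eta}{768\,d}\,\mathbb E\operatorname{Ham}(\sigma,\nu_u).$$

*Proof.* Put $z=(\sigma,\tau_u)$. The ledger holds $\Gamma z$ after the write phase and $\Gamma(z+z')$ at $\mathsf{end}$. Let $\omega$ be the fraction of probes that hold a pair of the form $(i,z_i)$ when the open phase begins.

If $z'=z$, the reward per step at $\mathsf{end}$ is $\phi+(1-\phi)\omega/16$. If $z'\ne z$, at least a quarter of the ledger bits are $1$, so the reward is at most $3\phi/4+1/16\le\phi$. Therefore, whatever the policy observes along the way,
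$$V^\pi(s_u)\le H\gamma^{t_0}\,\mathbb E\Big[\gamma^\ell\Big(\phi+\frac{1-\phi}{16}\,\omega\Big)\Big], \tag{2}$$
with equality if it always opens $z'=z$.

The waiting time has law $\Pr[\ell=j]=\gamma^{j-1}(1-\gamma)$ for $j\ge1$, and it is independent of $\sigma$. Let $u'$ be the row that generates the challenges. In Example 5.1, it is the chosen leaf together with the last action taken there. In Example 5.2, it is the probes' initial state together with the chosen leaf. Then
$$\mathbb E[\omega\mid\sigma,u',\ell]=\psi(\ell)\,m,\qquad m=\sum_i\rho_{u'}(i,z_i),$$
where $\psi(\ell)=1$ in Example 5.1 and $\psi(\ell)=1-\gamma^\ell$ in Example 5.2.

Put $m^*=3/4+\eta/2$. By the definition of $\rho_{u'}$,
$$m^*-m=\frac\eta d\operatorname{Ham}(\sigma,\nu_{u'})+\frac1{2d}\operatorname{Ham}(\tau_u,\tau_{u'})\ge\frac\eta d\operatorname{Ham}(\sigma,\nu_u).$$
The inequality is immediate if $u'=u$. Otherwise, the label term is at least $1/8\ge\eta$.

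The policy that writes $\nu_u$, uses row $u$ and opens $z$ attains equality in (2) with $m=m^*$. Subtracting, the gap is at least
$$H\gamma^{t_0}\,\frac{1-\phi}{16}\;\mathbb E[\gamma^\ell\psi(\ell)]\;\frac\eta d\,\mathbb E\operatorname{Ham}(\sigma,\nu_u).$$
Since $\gamma\ge1/2$,
$$\mathbb E[\gamma^\ell\psi(\ell)]\ge\mathbb E[\gamma^\ell-\gamma^{2\ell}]=\frac{\gamma}{(1+\gamma)(1+\gamma+\gamma^2)}\ge\frac1{12}.$$
Now use $\gamma^{t_0}\ge1/2$ and $1-\phi\ge1/2$. ∎

*Proof of Theorem 3.1.* We use Assouad's method (Tsybakov, 2009). Set $\eta=6144\epsilon/H$, which is at most $1/8$ when $c$ is small enough. Fix either example and an $(\epsilon,1/8)$-correct learner.

Let $\sigma^u$ be the string that $\hat\pi$ writes from $s_u$. The write phase does not involve $\nu$, so $\sigma^u$ is a randomized function of the query transcript. By Lemma B.2, with probability at least $7/8$ we have $\mathbb E[\operatorname{Ham}(\sigma^u,\nu_u)\mid\hat\pi]\le d/8$. Hence
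$$\mathbb E_\nu\operatorname{Ham}(\sigma^u,\nu_u)\le d/4\qquad\text{for all }\nu,u. \tag{3}$$

Let $\nu'$ be $\nu$ with bit $(u,i)$ flipped. Only row $u$ changes, and the divergence between its two versions is
$$\frac1{2dH}\cdot2\eta\ln\frac{1+2\eta}{1-2\eta}\le\frac{6\eta^2}{dH}.$$
Let $N_u$ count the queries to row $u$. The chain rule for relative entropy and Pinsker's inequality give
$$\Pr\nolimits_\nu[\sigma_i^u\ne\nu_{u,i}]+\Pr\nolimits_{\nu'}[\sigma_i^u\ne\nu'_{u,i}]\ge1-\sqrt{\frac{3\eta^2\,\mathbb E_\nu N_u}{dH}}.$$
Average over uniform $\nu,u,i$. By (3), concavity of the square root, and $\sum_uN_u\le N$,
$$\frac12\ge1-\sqrt{\frac{3\eta^2N}{|\mathcal U|dH}},\qquad\text{so}\qquad N\ge\frac{|\mathcal U|\,dH}{12\eta^2}.$$
Here $d\ge D/200$. Also $|\mathcal U|\ge S_gA/8$ in Example 5.1 and $|\mathcal U|\ge S_gS_l/16$ in Example 5.2. The examples have the same rewards, so both bounds apply to the learner. ∎

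## C Bounding the Price of Caution

Call a function on the $k$-agent state space *regular* if it takes values in $[0,2H]$ and changes by at most $H/k$ when one local coordinate changes.

**Lemma C.1.** Let $U_t$ be either $U_t^\beta$ or $\hat U_t$. Let $U_t^{-i}$ solve the same recursion with the term $r_l(x_i,g)/k$ deleted from the reward. Then $U_t^{-i}$ does not depend on $x_i$, and the marginal contribution
$$W_{i,t}=k(U_t-U_t^{-i})$$
lies in $[0,H]$. In particular, $U_t$ is regular.

*Proof.* Use backward induction. Among the exact or empirical distributions in (1), only the $i$-th local one depends on $x_i$. It has no effect on a function that does not depend on $x_i'$. The backups are monotone and commute with constants, which gives $0\le W_{i,t}\le\sum_{j\ge t}\gamma^j$ and $0\le U_t\le2\sum_{j\ge t}\gamma^j$. ∎

*Proof of Theorem 4.1.* Fix $\beta\le1/(8H)$ and an initial state. Write $U_t=U_t^\beta$, and let $\pi$ be a greedy policy for this recursion. At time $t$ and state $s$, with $a=\pi_t(s)$, put $\mu_l=\mu_1\otimes\cdots\otimes\mu_k$ and define
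$$h_t(g')=\mathsf M^{\mu_l}_{-k\beta}U_{t+1}(g',\cdot),\qquad q^g\propto\mu_0e^{-\beta h_t},\qquad q^l(\cdot\mid g')\propto\mu_le^{-k\beta U_{t+1}(g',\cdot)}.$$
Let $q$ draw $g'$ from $q^g$ and then $x'$ from $q^l(\cdot\mid g')$. All expectations below refer to the Markov chain with these transitions. Set
$$\kappa_g=\mathbb E\sum_{t<T}\mathrm{KL}(q^g\|\mu_0),\qquad \kappa_l=\frac1k\,\mathbb E\sum_{t<T}\mathrm{KL}(q^l\|\mu_l).$$

*Local noise.* The action $a$ is available in the recursion for $U^{-i}$. Therefore
$$\begin{aligned}
W_{i,t}(s)&\le\gamma^t+k\big[\mathcal B_\beta U_{t+1}-\mathcal B_\beta(U_{t+1}-W_{i,t+1}/k)\big](s,a)\\
&=\gamma^t+k\,\mathsf M^{q^g}_\beta\mathsf M^{q^l}_{k\beta}(W_{i,t+1}/k)\\
&\le\gamma^t+\mathsf M^q_\beta W_{i,t+1}\\
&\le\gamma^t+qW_{i,t+1}+\beta\operatorname{Var}_qW_{i,t+1}.
\end{aligned}$$
The second line applies Lemma A.1(b) twice. The third raises the outer parameter from $\beta$ to $k\beta$. The fourth is Lemma A.1(c).

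Let $\Sigma_i=\mathbb E\sum_t\operatorname{Var}_qW_{i,t+1}$. Since $W_{i,T}=0$, Lemma A.2 gives $\Sigma_i\le2H(H+\beta\Sigma_i)$. Hence $\Sigma_i\le4H^2$.

Because $U_{t+1}^{-i}$ does not depend on $x_i'$,
$$q(\cdot\mid g',x'_{-i})\propto\mu_ie^{-\beta W_{i,t+1}}.$$
Han's inequality, Lemma A.1(c) and the law of total variance now give
$$\kappa_l\le\frac{\beta^2}k\sum_i\mathbb E\sum_t\operatorname{Var}_q(W_{i,t+1}\mid g',x'_{-i})\le\frac{\beta^2}k\sum_i\Sigma_i\le4\beta^2H^2. \tag{4}$$

*Global noise.* By Lemma A.1(a),
$$U_t=\gamma^tr+q^gh_t+\frac{\mathrm{KL}(q^g\|\mu_0)}\beta,\qquad h_t=q^lU_{t+1}+\frac{\mathrm{KL}(q^l\|\mu_l)}{k\beta}.$$
Apply Lemma A.2 with $B=2H$ to the sequence $U_0,h_0,U_1,h_1,\dots,U_T$ along the chain, revealing $g'$ before $x'$ at each step. Together with Lemma A.1(c), this yields
$$\kappa_g\le\beta^2\,\mathbb E\sum_t\operatorname{Var}_{q^g}h_t\le4\beta^2H\Big(2H+\frac{\kappa_g+\kappa_l}\beta\Big)\le8\beta^2H^2+\frac{\kappa_g+\kappa_l}2.$$
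With (4), we obtain $\kappa_g+\kappa_l\le24\beta^2H^2$.

*Integration.* For a deterministic Markov policy $\pi'$, let $U_0^{\beta,\pi'}$ be the value of the recursion with $\pi'$ in place of the maximum. It is smooth in $\beta>0$. By Lemma A.1(a) and the chain rule, its derivative at $\beta$ for $\pi'=\pi$ is
$$-(\kappa_g+\kappa_l)/\beta^2\ge-24H^2.$$
The function $U_0^\beta=\max_{\pi'}U_0^{\beta,\pi'}$ is a maximum of finitely many smooth functions, so it is locally Lipschitz. Wherever it is differentiable, its derivative equals that of any maximizer. It tends to $J_k^*$ as $\beta\to0$. Integrating proves the theorem. ∎

## D Bounding the Optimality Gap for Any Population

Let $\lambda=kp\beta$ and $Z=(Z_0,\dots,Z_{T-1})$. The parameters satisfy $p\ge2$, $\beta\le1/(16H)$ and $K\le kp\le3K$. Write $J_k^{\hat\pi}$ for the true $T$-step value of $(\hat\pi_t)$ in the $k$-agent system.

**Lemma D.1.** For every fixed regular $f$ and every $(s,a)$,
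$$\mathsf M^{Z_t}_\lambda\hat{\mathcal B}_tf\le Pf,\qquad \mathsf M^{Z_t}_{-\lambda}\hat{\mathcal B}_tf\ge\mathcal B_{2\beta}f.$$

*Proof.* Put $\theta_0=\beta$ and $\theta_i=k\beta$ for $i\ge1$. Define $F_{k+1}=f$ and $F_i=\mathsf M^{\hat\mu_i}_{-\theta_i}F_{i+1}$, so that $F_0=\hat{\mathcal B}_tf$.

The distributions $\hat\mu_0,\dots,\hat\mu_k$ use disjoint samples, so $\hat\mu_i$ is independent of $F_{i+1}$. Entropic means do not increase oscillation in the remaining coordinates. Thus $\theta_i$ times the oscillation of $F_{i+1}$ in coordinate $i$ is at most $2\beta H\le1/2$.

Lemma A.3 therefore applies to $\hat\mu_i$, conditionally on $F_{i+1}$. Its parameter is $\lambda$ for every $i$, because $\hat\mu_0$ uses $8kp$ samples and the others use $8p$. Following it with Lemma A.1(d), which is allowed since $\lambda\ge2\theta_i$, gives
$$\mathsf M^{Z_t}_\lambda F_i\le\mu_i\,\mathsf M^{Z_t}_\lambda F_{i+1},\qquad \mathsf M^{Z_t}_{-\lambda}F_i\ge\mathsf M^{\mu_i}_{-2\theta_i}\mathsf M^{Z_t}_{-\lambda}F_{i+1}.$$
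Iterate over $i=0,\dots,k$. ∎

**Lemma D.2.** For every state $s$ of the $k$-agent system,
$$\mathbb E_Z\exp\Big(\frac\lambda2\big[J_k^*(s)-J_k^{\hat\pi}(s)-48\beta H^2\big]\Big)\le A^{T/2}.$$

*Proof.* The function $\hat U_{t+1}$ is regular and depends only on $Z_{t+1},\dots,Z_{T-1}$. For each action $a$, Lemmas D.1 and A.1(d) give
$$\mathsf M^Z_{-\lambda}\hat U_t(s)\ge\gamma^tr(s,a)+\mathcal B_{2\beta}\big(\mathsf M^Z_{-\lambda}\hat U_{t+1}\big)(s,a).$$
By backward induction, $\mathsf M^Z_{-\lambda}\hat U_0\ge U_0^{2\beta}$. Theorem 4.1 then yields
$$\mathbb E_Z\exp\big(\lambda[J_k^*(s)-48\beta H^2-\hat U_0(s)]\big)\le1. \tag{5}$$

Next put $e_t=\hat{\mathcal B}_t\hat U_{t+1}-P\hat U_{t+1}$. Telescoping along the true trajectory of $\hat\pi$ gives
$$\hat U_0(s)-J_k^{\hat\pi}(s)=\mathbb E\Big[\sum_{t<T}e_t(s_t,a_t)\,\Big|\,Z\Big].$$
Realize the true system by drawing in advance one sample for each time, agent and row. Call this array $\xi$; it is independent of $Z$. Together with a sequence $\mathbf a\in\mathcal A_g^T$, it determines a trajectory $s_t(\xi,\mathbf a)$.

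Fix $\xi$ and $\mathbf a$, and let $\Phi(Z,\xi,\mathbf a)=\sum_te_t(s_t(\xi,\mathbf a),a_t)$. Term $t$ depends only on $Z_t,\dots,Z_{T-1}$. Integrating over $Z_0$, then $Z_1$, and so on, Lemma D.1 gives $\mathbb E_Ze^{\lambda\Phi}\le1$.

The realized actions form one of the $A^T$ sequences. By Jensen's inequality,
$$\mathbb E_Ze^{\lambda[\hat U_0(s)-J_k^{\hat\pi}(s)]}\le\mathbb E_\xi\sum_{\mathbf a}\mathbb E_Ze^{\lambda\Phi(Z,\xi,\mathbf a)}\le A^T. \tag{6}$$
Combine (5) and (6) by the Cauchy–Schwarz inequality. ∎

**Lemma D.3.** For every $Z$ and every state $s$ of the $n$-agent system,
$$V^*(s)-V^{\hat\pi}(s)\le\mathbb E_\Delta\big[J_k^*(s_\Delta)-J_k^{\hat\pi}(s_\Delta)\big]+H\sqrt{\frac{T\ln A}{2K}}+2H\gamma^T.$$

*Proof.* Truncation gives $V^*\le J_n^*+2H\gamma^T$. For fixed $\Delta$, a controller of the $k$-agent system can simulate the other agents and run the optimal $n$-agent policy. Averaging its reward over $\Delta$ shows that $J_n^*(s)\le\mathbb E_\Delta J_k^*(s_\Delta)$. A version of this comparison appears in Appendix B of Anand and Qu (2024).

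It remains to compare the return of Algorithm 2 on its subsample with its return on the whole population. They coincide if $k=n$, so suppose $k=K$. Fix the noise array $\xi$ of the full system, which is independent of $\Delta$. Each sequence $\mathbf a$ determines discounted $T$-step returns $y_i(\mathbf a)\in[0,H]$ for the local agents. Hoeffding's moment bound, summed over the $A^T$ sequences, gives
$$\mathbb E_\Delta\max_{\mathbf a}\Big[\frac1k\sum_{i\in\Delta}y_i(\mathbf a)-\frac1n\sum_{i=1}^ny_i(\mathbf a)\Big]\le\inf_{\theta>0}\Big(\frac{T\ln A}\theta+\frac{\theta H^2}{8k}\Big)=H\sqrt{\frac{T\ln A}{2k}}.$$
This covers the realized action sequence. Rewards after time $T$ are nonnegative, so the lemma follows. ∎

*Proof of Theorem 3.2.* By Jensen's inequality, Lemma D.2 remains valid with $J_k^*(s)-J_k^{\hat\pi}(s)$ replaced by its average over the states $s_\Delta$. By Markov's inequality, with probability at least $1-\delta$ this average is at most
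$$48\beta H^2+\Lambda/\lambda\le\epsilon/4+\epsilon/4,$$
where we used $\lambda\ge K\beta\ge4\Lambda/\epsilon$. The other two terms in Lemma D.3 are each at most $\epsilon/4$. Each row is queried $8kpT\le24KT$ times. ∎

## E Bounding the Optimality Gap for Small Populations

We run truncated variance-reduced value iteration (Y. Jin et al., 2024) on the full system. The new ingredient is an estimator whose total variance is $O(H^2/n)$.

A *draw* consists of $n$ samples of every row. Given $(s,a)$, let $g_1',\dots,g_n'$ be the samples of row $(g,a)$, and let $x_i'$ be the $i$-th sample of row $(x_i,g)$. Define
$$X(f)(s,a)=\frac1n\sum_{j=1}^nf(g_j',x_1',\dots,x_n').$$
This has mean $Pf(s,a)$. Denote its variance by $\mathbb V(f)(s,a)$. Let $\pi^*$ be an optimal deterministic stationary policy, let $P^*$ be its transition matrix, and put $\mathbb V^*(s)=\mathbb V(V^*)(s,\pi^*(s))$.

**Lemma E.1.** $\gamma(I-\gamma P^*)^{-1}\mathbb V^*\le20H^2/n$.

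*Proof.* Let $V^{-i}$ be the optimal value with agent $i$'s reward deleted, and put $W_i=n(V^*-V^{-i})$. As in Lemma C.1, $V^{-i}$ does not depend on $x_i$, and $W_i\in[0,H]$. Using the action $\pi^*(s)$ in the Bellman equation for $V^{-i}$ gives $W_i\le1+\gamma P^*W_i$. Also $V^*\le2+\gamma P^*V^*$.

Condition on $x'$, and then use convexity of the variance and the Efron–Stein inequality:
$$\mathbb V^*=\frac1n\mathbb E_{x'}\operatorname{Var}_{g'}V^*+\operatorname{Var}_{x'}\mathbb E_{g'}V^*\le\frac1n\operatorname{Var}_{P^*}V^*+\frac1{n^2}\sum_i\operatorname{Var}_{P^*}W_i.$$

Suppose $h\in[0,B]$ satisfies $h\le b+\gamma P^*h$ with $b\ge0$. Apply Lemma A.2 to $Y_t=\gamma^{t/2}h(s_t)$ with $c_t=b\gamma^{t/2}$, and let $T\to\infty$. Since $\sum_t\gamma^{t/2}\le2H$,
$$\gamma(I-\gamma P^*)^{-1}\operatorname{Var}_{P^*}h\le4BbH.$$
The right side is $16H^2$ for $V^*$ and $4H^2$ for each $W_i$. ∎

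*Proof of Theorem 3.3.* For $f$ symmetric in the local coordinates, $Pf$ and $\mathbb V(f)$ are symmetric too. We therefore compute every table at one representative of each histogram. A table has at most
$$\mathcal N=S_gA(n+S_l)^{\min\{n,S_l\}}$$
entries. Set $E=\lceil\log_2(2H/\epsilon)\rceil$, $j_0=\lceil2H\rceil$ and $\iota=\ln(4\mathcal NEj_0/\delta)$. Let $\mathcal T_\pi$ denote the Bellman operator of a stationary policy $\pi$.

The learner runs $E$ epochs. An epoch receives $(v_0,\pi_0,\zeta)$ satisfying
$$0\le v_0\le\mathcal T_{\pi_0}v_0,\qquad V^*-v_0\le\zeta. \tag{7}$$
These conditions imply $v_0\le V^{\pi_0}\le V^*$. They hold initially with $v_0=0$, $\zeta=2H$ and a constant policy. We show that an epoch restores (7) with $\zeta/2$, except with probability $\delta/E$. The final policy is then $\epsilon$-optimal at all states.

*The epoch.* Put
$$\theta=\min\Big\{\frac{n\zeta}{1280H^2},\frac1{16H\zeta},\frac1{4H}\Big\},\quad p'=\Big\lceil\frac{32H\iota}{\theta\zeta}\Big\rceil,\quad \alpha=\frac\zeta{32H},\quad M=\lceil512j_0\iota\rceil.$$
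Take $8p'$ draws. At each entry, let $w$ be the empirical entropic mean of $X(v_0)$ with parameter $-\theta$, minus $\iota/(p'\theta)$. Set $b_0=0$. For $j=0,\dots,j_0-1$:

1. Set $Q_j=r+\gamma(w+b_j-\alpha)$.
2. Set $v_{j+1}=\max\{v_j,\min\{v_j+\zeta/H,\max_aQ_j\}\}$.
3. Where the value strictly increases, let $\pi_{j+1}$ maximize $Q_j$. Elsewhere, keep $\pi_j$.
4. Let $b_{j+1}$ be $b_j$ plus the average of $X(v_{j+1}-v_j)$ over $M$ fresh draws.

*Concentration.* Lemma A.3, Markov's inequality and Lemma A.1(c) show that, at each entry, except with probability $2e^{-\iota}$,
$$0\le Pv_0-w\le2\theta\,\mathbb V(v_0)+\frac{2\iota}{p'\theta}.$$
Here $\mathbb V(v_0)\le2\mathbb V(V^*)+\zeta^2/2$, because $V^*-v_0\in[0,\zeta]$.

The difference $b_j-P(v_j-v_0)$ is a sum of at most $j_0M$ martingale differences, each with conditional range at most $\zeta/(HM)$. By the Azuma–Hoeffding inequality, its absolute value exceeds $\alpha$ with probability at most $2e^{-M/(512j_0)}\le2e^{-\iota}$.

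A union bound shows that, except with probability $\delta/E$, all entries and all $j$ satisfy
$$0\le r+\gamma Pv_j-Q_j\le\mathrm{err}:=\gamma\Big(4\theta\,\mathbb V(V^*)+\theta\zeta^2+\frac{2\iota}{p'\theta}+2\alpha\Big). \tag{8}$$

*Monotonicity.* Assume (8). Where the value increases,
$$v_{j+1}\le\mathcal T_{\pi_{j+1}}v_j\le\mathcal T_{\pi_{j+1}}v_{j+1}.$$
Elsewhere, the same inequalities follow from $v_j\le\mathcal T_{\pi_j}v_j$. So the first condition in (7) persists.

*Progress.* Let $e=(I-\gamma P^*)^{-1}\mathrm{err}(\cdot,\pi^*(\cdot))$. By Lemma E.1 and the choice of parameters,
$$e\le\frac{80\theta H^2}n+H\theta\zeta^2+\frac{2H\iota}{p'\theta}+2H\alpha\le\frac\zeta4.$$
We claim that $V^*-v_j\le\gamma^j\zeta+e$. This holds for $j=0$. If it holds for $j$, then (8) gives
$$V^*-v_{j+1}\le\max\big\{\gamma^j\zeta+e-(1-\gamma)\zeta,\ \gamma P^*(\gamma^j\zeta+e)+\mathrm{err}(\cdot,\pi^*(\cdot))\big\}\le\gamma^{j+1}\zeta+e.$$
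Since $\gamma^{j_0}\le1/4$, the output $(v_{j_0},\pi_{j_0},\zeta/2)$ satisfies (7).

*Query count.* Every epoch has $\zeta\ge\epsilon$. The number of queries per row in one epoch is
$$n(8p'+j_0M)=O\Big(\iota\Big(\frac{H^3}{\zeta^2}+nH^2+\frac{nH^2}\zeta\Big)\Big)=O\Big(\frac{\iota H^3}{\epsilon^2}\Big),$$
where the last step uses $\epsilon\le\min\{1,H/n\}$. The same condition gives $n\le H/\epsilon$, so $\iota=\tilde O(\min\{n,S_l\})$. Summing over the $E$ epochs proves the theorem. ∎
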